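# Contrasting Along the Weakest Splits: M − 1 Losses Suffice for M Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with $M$ modalities seeks one encoder per modality such that any group of modalities can be retrieved from the rest. There are $2^{M-1}-1$ such splits. Symile replaces them with a single total correlation objective whose exact optimum is sufficient for all of them. We show that this guarantee is unstable for every negative-sampling rule fixed in advance: without $\Omega(2^M)$ negatives per positive, near-optimal encoders can make two strongly dependent groups independent.

Our main result removes this barrier by adapting the rule to the data. Divide the modalities into the two groups that share the least information, recurse, and place one CLIP loss at each of the $M-1$ nodes. For sources with concentrated information density, including invertible nonlinear functions of Gaussian latents and XOR-type sources, these losses control the excess loss on every split at polynomial batch size. A suitable tree can be found from polynomially many two-group contrastive values. The number $M-1$ is optimal, and the concentration assumption cannot be dropped.

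## 1 Introduction

CLIP [1] learns representations of two modalities by distinguishing matched pairs from mismatched ones. With more modalities, dependence can exist between groups even when it is absent between pairs. One could train a contrastive loss for every division of the modalities into two groups, but the number of losses doubles with each new modality.

Saporta, Puli, Goldstein and Ranganath [2] proposed Symile to avoid this explosion. It contrasts matched tuples with recombined ones, and with independent negatives its exact optimum gives sufficient statistics. They left open how its negative sampling scales beyond three modalities.

The difficulty is that a contrastive loss saturates. Once the encoders can reject every negative, the loss barely rewards further information. With two modalities and batch size $N$, this limits what must be learned to about $\log N$ nats. With many modalities, easy dependence inside each of two groups can reject all the negatives, leaving almost no reward for learning anything across the groups.

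We therefore ask whether an objective of polynomial size can do as well, on every split, as a CLIP model trained for that split alone.

**Methodological contributions.** We answer this question with a tree of $M-1$ two-group losses.

- For every source, encoders that retain information up to a level $\lambda$ at the nodes of the tree retain it up to that level across every grouping of the modalities (Theorem 3.1).
- For regular sources, the excess retrieval loss on every split is at most the excess loss of the tree objective times a logarithmic factor, plus an arbitrarily small term (Theorem 3.3).
- A suitable tree can be found in polynomial time from noisy, saturated contrastive values (Theorem 3.4).

**Lower bounds.** A rule chosen without reference to the source needs exponentially many negatives (Theorem 2.1). A rule adapted to the source still needs $M-1$ two-group losses. No polynomial list of such losses handles all irregular sources, or all patterns of missing test modalities (Theorem 3.5).

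The results concern population losses and hold for any encoder architecture. We do not analyze neural network optimization or report experiments.

## 2 Background and motivation

We first define the two-group losses that serve as our benchmark. We then give a small problem on which standard objectives fail.

### 2.1 Two-group contrastive learning

Let $X=(X_1,\dots,X_M)\sim P$, with $M\ge2$, take values in standard Borel spaces and have finite total correlation. Encoders $f=(f_1,\dots,f_M)$ produce $Z_m=f_m(X_m)$. Logarithms are natural.

A *task* is an ordered pair $e=(A,B)$ of disjoint nonempty subsets of $[M]$. It is a *split* if $B=A^c$. Its information density and mutual information are

$$
i(e)=\log\frac{dP_{A\cup B}}{d(P_A\times P_B)}(X),\qquad I(e)=I(A;B)=\mathbb E\, i(e).
$$

Both are taken to be zero if a group is empty. Write $\mathrm{TC}(U)$ for the total correlation of the modalities in $U$. For a partition $\pi$ of $[M]$, the total correlation between its parts is

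$$
C(\pi)=\mathrm{TC}([M])-\sum_{U\in\pi}\mathrm{TC}(U).
$$

Two parts give the mutual information of a split, and singletons give Symile's target. A subscript $f$ denotes the same quantity for $Z$. The information lost on a task is $\delta(e)=I(e)-I_f(e)\ge0$.

In $N$-way retrieval, a query $X_B$ is shown with $N$ candidates for $X_A$. The true candidate has a uniform position $\iota$, and the others are independent draws from $P_A$. Let $\ell_N^f(e)$ be the smallest InfoNCE loss [3] of any scoring function that sees only the encodings. This is the conditional entropy of $\iota$, and

$$
J_N^f(e):=\log N-\ell_N^f(e)\le I_f(e)
$$

by [4]. Omitting $f$ refers to the raw data. The *regret* of the encoders is

$$
R_N(e)=\ell_N^f(e)-\ell_N(e).
$$

The excess loss of any trained scoring function is an upper bound on the regret.

### 2.2 A simple problem for four modalities

Let $u,v,a,b,c$ be independent and uniform in $\mathbb Z_q$, with $q$ large, and set

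$$
X_1=(u,a),\quad X_2=(u,b),\quad X_3=(v,c),\quad X_4=(v,a+b+c).
$$

The groups $\{1,2\}$ and $\{3,4\}$ share $\log q$ nats. The encodings $(u,u,v,v)$ make these groups independent. Yet they have excess loss at most $N/q$ under pairwise CLIP, under one-versus-rest losses, and under Symile with independent negatives.

**Failure analysis.** The lost relation is visible only when all four modalities are present. A negative that separates $1$ from $2$, or $3$ from $4$, can be rejected using $u$ or $v$. Only one way of recombining samples exposes the defect, and it depends on the source.

To generalize, define a *fixed scheme with $K$ negatives*. It draws a set $U$ of visible modalities and $K$ index tuples, independently of the batch and by a rule that does not depend on $P$. The positive is the first sample restricted to $U$. Each negative takes each modality in $U$ from the sample named by its index tuple. The loss is softmax cross-entropy, and the scoring function sees $U$.

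This covers the three objectives above, Symile's in-batch sampling rules, modality dropout, and normalized weighted sums of these. The excess loss of $f$ is the best loss on $Z$ minus the best loss on $X$.

**Theorem 2.1 (Fixed Schemes Need Exponentially Many Negatives).** For every fixed scheme with $K$ negatives and every $q\ge2$, there are a source uniform on a subgroup of a finite product group, a split $(S,S^c)$, and encoders $f$ such that

$$
I(S;S^c)=\log q,\qquad I_f(S;S^c)=0,\qquad
\text{excess loss}\le \frac{K}{2^{M-1}-1}+\frac Kq.
$$

The proof is in Appendix B. The theorem does not contradict sufficiency at the exact optimum. It shows that, with polynomially many negatives, encoders exponentially close to optimal can be useless on a split.

## 3 Learning along the weakest splits

Consider a rooted binary tree whose leaves are the modalities. Identify each node with its set of leaves. An internal node $U$ with children $A,B$ defines a task $e=(A,B)$, in either order. There are $M-1$ tasks.

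A *weakest-split tree* chooses the children of each $U$ to minimize $I(A;B)$. In Section 2.2, its root is $\{1,2\}\mid\{3,4\}$, the comparison that the other objectives omit.

### 3.1 Deriving a bound for every grouping

Large mutual informations cannot be compared using a small batch, so we allow a wider class of trees. Say that $S$ *cuts* $U$ if both $U\cap S$ and $U\setminus S$ are nonempty.

For $\lambda>0$ and $\gamma\ge0$, a tree is *$(\lambda,\gamma)$-admissible* if its internal nodes can be marked light or heavy so that:

- A light node has $I(e)\le\lambda$.
- A heavy node $U$ has $I(e)\ge\lambda-\gamma$. It also satisfies $I(e)\le I(U\cap S;U\setminus S)+\gamma$ whenever $S$ cuts $U$ but cuts no heavy node strictly below $U$.

A weakest-split tree is $(\lambda,0)$-admissible for every $\lambda$.

**Theorem 3.1 (Tree Inequality).** For every source, every $(\lambda,\gamma)$-admissible tree $\mathcal T$, all encoders $f$, and every partition $\pi$,

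$$
C_f(\pi)\ \ge\ \min\{C(\pi),\lambda\}
-\sum_{e\in\mathcal T}\big(\min\{I(e),\lambda\}-I_f(e)\big)^+-2\gamma.
$$

The proof is in Appendix C. The encoders may discard arbitrarily much information at a heavy node. Minimality ensures that every competing split had at least that much to spare.

### 3.2 The tree objective

The *tree objective* is the sum of the $N$-way InfoNCE losses at the nodes. At node $(A,B)$, the other modalities are hidden, and each negative replaces all of $A$ by the corresponding modalities of one other sample. Encoders are shared across nodes. Any scoring functions may be used, including Symile's multilinear inner product with its missing-modality inputs.

There are $(M-1)(N-1)$ negatives per positive. By the chain rule, $(M-1)\log N$ minus the objective is a lower bound on total correlation.

Even with two modalities, InfoNCE can miss information carried by very rare events. We exclude this as follows. For $0<s\le1/2$, call $P$ *$s$-regular* if every task satisfies

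$$
\log\mathbb E\exp\{\pm s(i-I)\}\le 1+sI/2. \tag{1}
$$

This places no upper bound on the information or on the order of the interactions.

**Lemma 3.2 (Regular Sources).** Jointly Gaussian sources of any dimension, uniform distributions on subgroups of finite product groups, and independent concatenations of these are $1/2$-regular. They remain so after appending private noise and applying an injective measurable map to each modality.

If $P$ is $s$-regular, $0<\eta\le1$, and

$$
\log N\ge3\lambda+s^{-1}\Big(7+\log\frac1{s\eta}\Big), \tag{2}
$$

then $J_N(e)\ge\min\{I(e),\lambda\}-\eta$ for every task.

**Theorem 3.3 (M − 1 Losses Control All Splits).** Let $P$ be $s$-regular and let $\mathcal T$ be $(\lambda,\gamma)$-admissible. For arbitrary encoders $f$, put $R=\sum_{e\in\mathcal T}R_N(e)$.

**(a)** Under (2), every partition satisfies

$$
C_f(\pi)\ge\min\{C(\pi),\lambda\}-R-M\eta-2\gamma.
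$$

**(b)** There is a constant $c=c(s)$ with the following property. Given $K\ge2$ and $0<\varepsilon<1$, put $t=c\log(KM/\varepsilon)$. If $\lambda=63t$, $\gamma\le t$, and $\log N\ge96t$, then

$$
\max_{\emptyset\ne S\subsetneq[M]} R_K(S,S^c)\ \le\ \log(2K)\,R+\varepsilon.
$$

Both results are proved in Appendix D. The constants are not optimized.

In part (b), the training batch size is polynomial in $K$, $M$ and $1/\varepsilon$. The benchmark on each split is the best $K$-way retrieval model with access to the raw data. Attaining the guarantee on a new split requires fitting a scoring function to the frozen encodings.

**Sufficient statistics.** For every split with $I(S;S^c)\le\lambda$, part (a) gives

$$
I(X_S;X_{S^c}\mid Z_S)\le R+M\eta+2\gamma.
$$

Thus $Z_S$ is approximately sufficient for predicting the remaining modalities, however large the total correlation is.

### 3.3 Finding the tree with saturated losses

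An *$\eta$-probe* takes a task and returns a number within $\eta$ of $\min\{I(e),\lambda\}$. For a regular source, Lemma 3.2 provides one: choose $N$ for accuracy $\eta/2$, estimate $J_N(e)$ within $\eta/2$, and clip at $\lambda$. A probe is therefore an ordinary two-group contrastive learning problem.

**Theorem 3.4 (Finding an Admissible Tree).** A deterministic polynomial-time algorithm uses $O(M^6)$ $\eta$-probes and returns a $(\lambda,6M^2\eta)$-admissible tree.

When all splits of a set saturate, the probes cannot rank them. The algorithm first shrinks to a minimal such set. Its proper subsets have measurable total correlations, which determine the differences between its saturated splits. Details are in Appendix E.

### 3.4 Limits of the guarantee

**Theorem 3.5 (Lower Bounds for Adapted Objectives).** In each statement, the tasks may be chosen with full knowledge of the source.

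**(a) Number of losses.** For every $q\ge2$, there is a $1/2$-regular source such that any list of fewer than $M-1$ tasks admits encoders with $R_N\le N/q$ on each listed task, but with $I\ge\log q$ and $I_f=0$ on some split.

**(b) Missing test modalities.** For $M\ge4$, statement (a) holds with $\binom M{\lfloor M/2\rfloor}$ in place of $M-1$ if "some split" is replaced by "some task."

**(c) Regularity.** For all sufficiently large $M$, there is a source with the following property. For every integer $1\le j\le M^{1/4}$, every $2\le N\le2^{\sqrt M}$, and every distribution $\mu$ on tasks, some encoders satisfy

$$
\mathbb E_{e\sim\mu}R_N(e)\le M^{-j/4},
\qquad \max_S R_{2^j}(S,S^c)\ge0.01.
$$

The proof is in Appendix F. Taking $j=\lfloor\log_2M\rfloor$ shows that, without regularity, no polynomial list of tasks gives the conclusion of Theorem 3.3(b) at polynomial batch size.

Despite (b), any specified set $U$ of test modalities can be covered by adding its own tree of $|U|-1$ losses. Doing this for all pairs adds pairwise CLIP.

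## 4 Related work

**Contrastive objectives for many modalities.** Pairwise objectives [5], Symile [2], and contrastive fusion [6] specify their comparisons in advance. Bai et al. [7] decompose total correlation into $M-1$ mutual informations along a prescribed line or tree. Our objective has their form. The new points are the choice of tree and the guarantee outside it.

Stuart and Wolf [8] study the expressivity of multimodal contrastive models. Theorem 2.1 holds even for unrestricted scoring functions. Oko et al. [9] connect excess contrastive loss with approximate sufficiency for two modalities.

**Saturation.** The logarithmic ceiling is well known [4, 10], as is the suppression of some features by easier ones [11]. Zhang et al. [12] bound the gradient available for higher-order structure when pairwise scores already reject most negatives. We determine how this obstruction scales with $M$. We know of no earlier polynomial-size objective with a finite-batch guarantee on all splits and no bound on the amount of shared information.

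**Weak cuts and information hierarchies.** The weakest-split tree itself is not new. Kitazono et al. [13] use it to find informational cores, and Chan et al. [14] study a related hierarchy of partitions. Wang and Hu [15] decode Gaussian multi-view planted matchings along a tree of weakest partitions. Theorem 3.1 concerns a different question: what arbitrary encoders must retain when they perform well at the nodes.

Preserving graph cuts up to a threshold is the sparse-certificate problem of Nagamochi and Ibaraki [16]. Our contraction of strongly connected sets is in the spirit of Benczúr and Karger [17]. The minimum-cut subroutine follows Stoer and Wagner [18] and Queyranne [19]; noisy and thresholded variants appear in [20, 21].

## 5 Conclusion

For regular sources, $M-1$ contrastive losses chosen for the data can replace the losses for all $2^{M-1}-1$ splits. Fewer losses do not suffice, and a rule chosen in advance needs exponentially many negatives.

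**Future work.** (1) The probe count and the batch-size exponent leave much room for improvement. (2) Theorem 3.5(c) does not cover comparisons chosen separately for each sample, which might handle irregular sources. (3) It remains to test whether one pilot model trained with modality dropout gives accurate enough probes in practice.

## A Properties of the two-group loss

Fix a task $(A,B)$ and define

$$
\kappa(z_A,z_B)=D_{\rm KL}\big(P_{X_A,X_B\mid z_A,z_B}\,\|\,P_{X_A\mid z_A}\times P_{X_B\mid z_B}\big).
$$

The chain rule gives $\mathbb E\kappa=\delta$.

**Lemma A.1.** For $2\le K\le N$ and real $u$:

1. $R_K\le R_N\le\delta$.
2. $J_N^f\ge-\mathbb E\log(N^{-1}+e^{-i_f})$.
3. $\ell_K^f\le\log(2K)\Pr[i_f\le u]+2Ke^{-u}$.
4. $\Pr[i_f\le u]\le\ell_K^f+e^u/K$.
5. If $p=Ne^{-u}\le1/2$, then $R_N\le\mathbb E[\kappa\mathbf 1\{i_f\le u\}]+p\log N+H_2(p)$, where $H_2$ is binary entropy.

*Proof.* Let $\mathbf X$ contain the query and candidates, and let $\mathbf Z$ be their encodings. Then $R_N=I(\iota;\mathbf X\mid\mathbf Z)$.

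(1) Given $\iota$, independently draw a uniform $K$-element set $G$ of positions containing it. Given $G$, the candidates in $G$ form a $K$-way problem, and the others are independent noise. Hence

$$
R_N=I(\iota,G;\mathbf X\mid\mathbf Z)\ge I(\iota;\mathbf X\mid\mathbf Z,G)=R_K.
$$

Next, use the reference law that draws the raw query and each raw candidate independently given its encoding. This law does not depend on $\iota$. Given $\iota$ and $\mathbf Z$, it differs from the true law only on the matched pair. Mutual information is at most the average divergence to any reference law, so

$$
I(\iota;\mathbf X\mid\mathbf Z=\mathbf z)
\le\mathbb E[\kappa(\text{matched pair})\mid\mathbf Z=\mathbf z]. \tag{3}
$$

Averaging proves $R_N\le\delta$.

(2) Use the score $i_f$. Given the query, its exponential has mean one on a negative. Jensen's inequality gives $\ell_N^f\le\mathbb E\log(1+Ne^{-i_f})$.

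(3) With the score $\log(1+e^{i_f})$, the same argument gives

$$
\ell_K^f\le\mathbb E\log\Big(1+\frac{2(K-1)}{1+e^{i_f}}\Big).
$$

The integrand is always at most $\log(2K)$, and is at most $2Ke^{-u}$ when $i_f>u$.

(4) This is the standard channel-coding converse argument [22]. Given an encoded pair, hide its candidate at a uniform position among $K-1$ fresh negatives. Accept if the maximum-posterior rule selects it. Under the joint law, rejection has probability at most $\ell_K^f$, since $1-\max_jp_j\le H(p)$. Under the product law, acceptance has probability $1/K$. Thus the joint-law probability of acceptance together with $i_f\le u$ is at most $e^u/K$.

(5) Let $E$ be the $\mathbf Z$-measurable event that some candidate has $i_f>u$. By (3), its complement contributes at most $\mathbb E[\kappa\mathbf 1\{i_f\le u\}]$ to $R_N$. On $E$, guess the first such candidate. An error requires a negative with $i_f>u$, which has probability at most $p$ by Markov's inequality. Fano's argument bounds the contribution of $E$ to $H(\iota\mid\mathbf Z)$, and hence to $R_N$, by $p\log N+H_2(p)$. ∎

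## B Fixed schemes

*Proof of Theorem 2.1.* Say that a negative has pattern $\{S,S^c\}$ if all modalities are visible, $S$ comes from one sample, and $S^c$ comes from a different one. Each negative has at most one such pattern. Choose a split whose expected number of occurrences is at most $K/(2^{M-1}-1)$.

Draw independent uniform keys $u,v\in\mathbb Z_q$. Independently, draw shares $(a_1,\dots,a_M)$ uniformly subject to $\sum_m a_m=0$. Set $X_m=(u,a_m)$ on $S$ and $X_m=(v,a_m)$ on $S^c$. Let $f$ keep only the key. The two information claims are immediate. We compare the losses separately for each visible set $U$.

Suppose $U\ne[M]$. All visible shares in the batch are independent uniforms, independent of the keys. Average any raw scoring function over the shares. The result depends only on $Z$ and has no larger loss, by convexity of cross-entropy in the scores.

Suppose $U=[M]$, and condition on the index tuples. Let $c$ negatives be intact samples. Their scores have the same expectation as the positive's score. Dropping the other negatives and applying Jensen's inequality shows that every scoring function has expected loss at least $\log(1+c)$.

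Now give score $\beta$ to tuples whose keys agree within $S$ and within $S^c$, and score zero to the rest. As $\beta\to\infty$, the loss tends to $\log(1+c+F)$, where $F$ counts the non-intact negatives passing this test. The excess is at most $\mathbb EF$. A non-intact negative without pattern $\{S,S^c\}$ passes with probability at most $1/q$. The bound follows. ∎

## C The tree inequality

**Lemma C.1.** Let $U$ be a node and $\sigma$ a partition of $U$. The total correlation between the parts of $\sigma$ decreases under $f$ by at most $\sum\delta(e)$, where the sum is over the nodes at or below $U$ that are not contained in one part.

*Proof.* Put $D(V)=\mathrm{TC}(V)-\mathrm{TC}_f(V)$. For disjoint $A,B$,

$$
D(A\cup B)-D(A)-D(B)=\delta(A,B)\ge0.
$$

Descend from $U$, stopping at the first nodes $V$ contained in one part. Telescoping gives $D(U)=\sum\delta(e)+\sum_VD(V)$. The stopping nodes refine $\sigma$, so superadditivity gives $\sum_VD(V)\le\sum_{W\in\sigma}D(W)$. The decrease in question is $D(U)-\sum_{W\in\sigma}D(W)$. ∎

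*Proof of Theorem 3.1.* Write $r(e)=(\min\{I(e),\lambda\}-I_f(e))^+$. At a light node, $r(e)=\delta(e)$.

If every heavy node lies within one part of $\pi$, Lemma C.1 gives $C_f(\pi)\ge C(\pi)-\sum r(e)$.

Otherwise, take a lowest heavy node $U$ that is not contained in one part, and let $e_0$ be its task. Let $S$ be a part meeting $U$. Then $S$ cuts $U$, and every node strictly below $U$ that it cuts is light. Lemma C.1 and admissibility give

$$
\begin{aligned}
C_f(\pi)&\ge I_f(U\cap S;U\setminus S)\\
&\ge I(U\cap S;U\setminus S)-\delta(e_0)-\sum_{e\ne e_0}r(e)\\
&\ge I_f(e_0)-\gamma-\sum_{e\ne e_0}r(e).
\end{aligned}
$$

Finally, $I_f(e_0)\ge\lambda-\gamma-r(e_0)$. ∎

## D From information to retrieval

### D.1 Regular sources

*Proof of Lemma 3.2.* For a Gaussian task with canonical correlations $\rho_j$, diagonalizing the density ratio gives

$$
I=-\tfrac12\sum_j\log(1-\rho_j^2),\qquad
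i-I\overset d=\tfrac12\sum_j\rho_j(\xi_j^2-\zeta_j^2),
$$

with independent standard normals $\xi_j,\zeta_j$. Hence

$$
\log\mathbb Ee^{\pm(i-I)/2}=-\tfrac12\sum_j\log(1-\rho_j^2/4)\le I/4.
$$

For a subgroup source, all marginals are uniform on their supports, so $i=I$. The bound $I/4$ adds under independent concatenation. Private noise and injective maps do not change $i$.

For the second claim, Lemma A.1(2), the inequality $\log(1+x)\le x^s/s$, and (1) give

$$
I-J_N\le\mathbb E\log(1+e^i/N)\le s^{-1}N^{-s}e^{1+3sI/2}. \tag{4}
$$

Under (2), this is at most $\eta$ when $I\le2\lambda+4/s$. For larger $I$, use $(x+y)^s\le x^s+y^s$ and Jensen's inequality in Lemma A.1(2):

$$
J_N\ge-s^{-1}\log\big(N^{-s}+e^{1-sI/2}\big)
\ge\lambda-s^{-1}\log(e^{-7}+e^{-1})\ge\lambda.\qquad∎
$$

### D.2 Proof of Theorem 3.3

For (a), $I_f(e)\ge J_N(e)-R_N(e)$. Lemma 3.2 therefore gives $r(e)\le R_N(e)+\eta$. Apply Theorem 3.1.

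For (b), put $\rho=e^{1-st}$. Choose $c(s)$ large enough that

$$
t\ge\log(2K)>1,\qquad (36t^2+M/s)\rho\le\varepsilon.
$$

Every task satisfies

$$
\Pr[i\le I/2-t]\le\rho,\qquad
\Pr[i_f\ge3I/2+t]\le\rho,\qquad
\Pr[i_f\le-t]\le\rho. \tag{5}
$$

All three follow from Markov's inequality. The first uses (1). The second uses (1) and $\mathbb Ee^{si_f}\le\mathbb Ee^{si}$, which is data processing for Rényi divergence. The third uses $\mathbb Ee^{-i_f}\le1$.

At a light node, $I\le63t$ and $\log N\ge96t$, so (4) gives $I-J_N\le\rho/s$. Consequently,

$$
\sum_{e\text{ light}}\delta(e)\le\Delta:=R+M\rho/s.
$$

Fix a split $(S,S^c)$. If $S$ cuts no heavy node, Lemmas A.1(1) and C.1 give $R_K(S,S^c)\le\Delta$, which suffices.

Otherwise, let $U$ be a lowest heavy node cut by $S$, with task $(A,B)$. Set

$$
a=A\cap S,\quad b=A\setminus S,\quad c=B\cap S,\quad d=B\setminus S,
$$

and write unions by juxtaposition. We bound $\ell_K^f(S,S^c)$, which is at least the regret. Hiding modalities can only increase this loss.

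**Case 1: $I(a;b)\ge6t$ or $I(c;d)\ge6t$.** By symmetry, assume the first. By (5), $\Pr[i(a,b)\le2t]\le\rho$. Lemma A.1(3) then gives $\ell_K(a,b)\le(t+1)\rho$.

All nodes at or below $A$ that $S$ cuts are light, so $\delta(a,b)\le\Delta$ by Lemma C.1. Lemma A.1(1) yields

$$
\ell_K^f(S,S^c)\le\ell_K^f(a,b)\le(t+1)\rho+\Delta\le R+\varepsilon.
$$

**Case 2: both informations are below $6t$.** Expanding the density ratio of the four groups in two ways gives

$$
i(ac,bd)+i(a,c)+i(b,d)=i(A,B)+i(a,b)+i(c,d). \tag{6}
$$

The same identity holds for $i_f$. Taking expectations and using admissibility,

$$
I(a;c)+I(b;d)\le I(a;b)+I(c;d)+\gamma\le13t.
$$

By (5), outside an event of probability $4\rho$,

$$
i_f(a,c)+i_f(b,d)\le21.5t,\qquad i_f(a,b)+i_f(c,d)\ge-2t.
$$

The encoded version of (6) now gives

$$
\Pr[i_f(ac,bd)\le2t]\le4\rho+\Pr[i_f(A,B)\le26t]. \tag{7}
$$

Let $L=\lceil e^{27t}\rceil$, so that $2L\le e^{29t}$ and $L\le N$. Since $I(A;B)\ge62t$, (5) gives $\Pr[i(A,B)\le30t]\le\rho$. Lemma A.1(3) implies $\ell_L(A,B)\le(29t+1)\rho$. Parts (4) and (1) of that lemma then give

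$$
\Pr[i_f(A,B)\le26t]\le\ell_L^f(A,B)+e^{-t}\le R+(29t+2)\rho.
$$

Thus (7) is at most $R+35t\rho$. A final application of Lemma A.1(3) gives

$$
\ell_K^f(S,S^c)\le\ell_K^f(ac,bd)
\le\log(2K)R+36t^2\rho\le\log(2K)R+\varepsilon.\qquad∎
$$

## E Finding the tree

A *block* is a set of modalities treated as one variable. Write $h(A,B)=\min\{I(A;B),\lambda\}$.

**Lemma E.1.** Suppose we have $k\ge2$ disjoint blocks and values of $h$ with error at most $\eta$, where $\lambda=\infty$ is allowed. Then $O(k^3)$ queries find a bipartition minimizing $h$ within $2k\eta$. Values on bipartitions of the whole collection need only be known up to a common additive constant.

*Proof.* In each phase, order the current blocks $v_1,v_2,\dots$, and write $V_j=v_1\cup\dots\cup v_j$. Choose $v_1$ arbitrarily. Choose each later $v_j$ to maximize the estimate of $h(v,V_{j-1})$ among the remaining blocks. Record the split between the last block and the rest, then merge the last two blocks.

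After $k-1$ phases, return the recorded split with the smallest estimate. Only this final comparison needs values on bipartitions of the whole collection.

Fix a phase and a union $S$ of its blocks. Put $c_j=I(V_j\cap S;V_j\setminus S)$, which is nondecreasing in $j$. We claim that, whenever $S$ separates $v_j$ from $v_{j-1}$,

$$
h(v_j,V_{j-1})\le c_j+2(j-2)\eta. \tag{8}
$$

Let $v_p,\dots,v_{j-1}$ be the maximal run on the side opposite to $v_j$. If $p=1$, the claim is immediate. Otherwise, the chain rule gives

$$
h(v_j,V_{j-1})\le h(v_j,V_{p-1})+I(v_j;V_{j-1}\setminus V_{p-1}\mid V_{p-1}).
$$

By the choice of $v_p$ and induction, the first term is at most

$$
h(v_p,V_{p-1})+2\eta\le c_{j-1}+2(j-2)\eta.
$$

The difference $c_j-c_{j-1}$ is the information between $v_j$ and the opposite side of $V_{j-1}$, given its own side. Its own side lies in $V_{p-1}$, so this difference bounds the second term by the chain rule. This proves (8).

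Apply (8) to an optimal split, in the first phase that merges two blocks it separates. The recorded split is within $2(k-2)\eta$ of optimal for $h$. The final comparison adds at most $2\eta$. ∎

*Proof of Theorem 3.4.* Define Resolve$(W)$ on a collection of blocks as follows.

- A single block returns a leaf.
- Otherwise, apply Lemma E.1 to obtain $(A,B)$. If its probe is at least $\lambda-\eta$, return $W$ as a *strong set*.
- If the probe is smaller, recurse on $A$ and $B$. Return a strong set if either call does. Otherwise join the two trees under a light node.

Every light node has $I\le\lambda$. Every bipartition of a strong set has $I\ge\lambda-(2M+2)\eta$.

Start with singleton blocks and repeat the following steps.

1. Run Resolve on all current blocks. If it returns a tree, attach the trees already built for those blocks and stop.
2. Otherwise, let $W$ be the returned strong set. Scan its blocks once. For each block $v$ still in $W$, run Resolve$(W\setminus\{v\})$, and replace $W$ whenever a strong set is returned.
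3. Find a bipartition $(A,B)$ of the final $W$ that minimizes the *unclipped* information within $6M^2\eta$.
4. Join light trees for $A$ and $B$ under a heavy node. Treat the union of $W$ as one block from now on.

We justify steps 3 and 4. For each surviving $v$, the set $W\setminus\{v\}$ lies in a collection for which Resolve returned a light tree. Restricting a light tree keeps every node's information at most $\lambda$. Hence every nonempty proper subcollection $V$ of $W$ has a known light tree.

Summing the probes on that tree estimates the total correlation $T(V)$ between the blocks of $V$ within $M\eta$. The identity

$$
I(A;B)=T(A\cup B)-T(A)-T(B)
$$

then gives unclipped values within $3M\eta$, apart from the common unknown $T(W)$ when $A\cup B=W$. Lemma E.1 with $\lambda=\infty$ performs step 3.

Each block of $W$ is a singleton or an earlier heavy node. A set that cuts no heavy node below the new one therefore respects these blocks. Step 3 and the strength of $W$ establish admissibility with $\gamma=6M^2\eta$.

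Resolve and step 3 each use $O(M^4)$ probes. There are $O(M)$ calls to Resolve per round and at most $M$ rounds. ∎

## F Lower bounds for adapted objectives

### F.1 Proof of Theorem 3.5(a) and (b)

Fix $r\ge2$. For every $r$-element set $T\subseteq[M]$, independently give its members uniform shares in $\mathbb Z_q$ that sum to zero. This is a subgroup source.

Say that $T$ *serves* $(A,B)$ if $T\subseteq A\cup B$ and $T$ meets both groups. Consider encoders that keep the shares of some sets and discard the others. If a kept set serves a task, checking its sum gives loss at most $N/q$. If none does, the encoded groups are independent. A task served by no set at all has zero regret.

For (a), take $r=2$ and keep one serving pair for each listed task. Fewer than $M-1$ pairs form a disconnected graph on $[M]$. One of its components gives the required split.

For (b), take $r=\lfloor M/2\rfloor$. Some $T$ is not the union $A\cup B$ of any listed task. Discard only its shares. If $T$ serves a listed task, that task contains a modality outside $T$. Exchanging it for a member of $T$ in the same group gives another serving set. All listed regrets are therefore at most $N/q$. Every task that partitions $T$ has $I=\log q$ and $I_f=0$. ∎

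### F.2 Proof of Theorem 3.5(c)

Let $n=M-1$, $\theta=n^{-1/3}$, and $m=\lceil n^{2/3}\rceil$. There are $n$ independent leaves and one center. Leaf $v$ holds:

- a uniform bit $b_v$;
- an independent flag, which is on with probability $\theta$;
- a pad $k_v\in\mathbb F_2^n$, which is independent and uniform if the flag is on, and zero otherwise.

The center holds the number of flagged leaves and the vector $y=b+\sum_vk_v$.

For a set $S$ of $j$ leaves, let $f^S$ replace $y$ by the unordered pair $\{y,y+\mathbf 1_S\}$ and keep everything else. A group containing the center can tell from the count whether it contains all flagged leaves. It recovers $y$ from its encodings exactly when it contains all flagged leaves and meets $S$. Otherwise the two values of $y$ are equally likely.

**Regret on the split.** Put $K=2^j$ and retrieve $S$ from its complement. With probability at least $1/2$, the positive has no flag in $S$. The raw query then determines $b_S$, while the encoded query determines it only up to complementation.

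A negative is unflagged and has a specified bit string with probability $w\in[1/(2K),1/K]$. The probability that no negative matches $b_S$ in this way, and exactly one matches its complement, is

$$
(K-1)w(1-2w)^{K-2}\ge e^{-2}/4.
$$

On this event, the divergence from the raw posterior to the encoded posterior is $\log2$. Regret is the expectation of this divergence, so

$$
R_K(S,S^c)\ge\frac{\log2}{8e^2}>0.01.
$$

**Regret on training tasks.** Tasks without the center have zero regret. For any other task, call the group containing the center $B$ and the other group $A$, regardless of retrieval direction. Let $H$ be the set of hidden leaves.

The function $\kappa$ of Appendix A equals $\log2$ on the event $F$ that $A\cup B$ recovers $y$ but $B$ does not. It is zero elsewhere. There are three cases.

*Suppose $|H|\ge m$.* The event $F$ requires that no hidden leaf be flagged. Hence $R_N\le\delta\le(1-\theta)^m\le e^{-n^{1/3}}$.

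*Suppose $|H|<m$, and either $|A|\ge m$ or $B$ meets $S$.* On $F$, either $|A|\ge m$ or $A$ contains a flagged leaf. In addition, one element $y'$ of the encoded pair satisfies

$$
y'_v=b_v+\sum_{u\text{ visible}}(k_u)_v
\quad\text{for every visible leaf }v.
$$

Under the product of the two encoded marginals, these conditions have probability at most $2^{1-m}$. Indeed, a flagged leaf in $A$ makes at least $n-m\ge m$ checks independent and uniform. If there is no such leaf and $|A|\ge m$, the bits of $A$ do the same for at least $m$ checks.

Changing measure gives $\Pr[F,\ i_f\le u]\le e^u2^{1-m}$. Apply Lemma A.1(5) with $e^u=2^{m/2}$. Since $N\le2^{\sqrt M}$, we obtain $R_N\le2^{-\Omega(m)}\le e^{-n^{1/3}}$ for large $M$.

*In the remaining case,* $S\subseteq A\cup H$ and $|A\cup H|<2m$. For a uniformly random $j$-element set $S$, this has probability at most $(2m/n)^j$. The regret is at most $\log2$.

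Averaging over $S$ and $\mu$ shows that some $f^S$ satisfies

$$
\mathbb E_{e\sim\mu}R_N(e)\le(2m/n)^j+e^{-n^{1/3}}\le M^{-j/4}
$$

for all sufficiently large $M$, uniformly over $1\le j\le M^{1/4}$. ∎
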